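# Locality does not lift the curse of dimensionality in Factorial hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove exponential lower bounds on the memory of approximate filters for Factorial hidden Markov models with local emission factors. The bounds apply to every recursive algorithm, use no complexity-theoretic assumption, and concern a single-site marginal under data drawn from the model. The $M$ hidden chains are independent. Their state space, their mixing rate, the bounds on the likelihood factors and the degree of the factor graph do not depend on $M$. In these models the exact filter identifies a hidden bit with probability close to one, while a filter with $2^{cM}$ bits of memory does essentially no better than a coin, however long it runs. This is optimal up to the constant $c$. The same conclusion holds with $2^{cM/\log M}$ bits when the factor graph is a chain. A binary model on a tree shows that neither weak observations nor fast mixing, taken alone, permits a filter of polynomial size.

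## 1. Introduction

A filter compresses a growing data record into a summary of fixed size, from which the conditional law of the current hidden state can be read. In the Factorial hidden Markov models (FHMMs) of Ghahramani and Jordan (1997), the hidden state consists of $M$ independent Markov chains with $L$ states each, and the exact summary is a table of $L^M$ numbers. Much of high-dimensional filtering is an attempt to shrink this table. The hope is that a small summary should suffice when each chain forgets quickly, each observation involves only a few chains, and only local marginals are wanted.

Several results support this hope. Boyen and Koller (1998) propagated products of marginals and bounded the accumulated error in terms of the one-step projection error. Rebeschini and van Handel (2014, 2015a) obtained local error bounds for block particle filters that are uniform in time and dimension, and Ning and Ionides (2023) extended them to parameter learning. For FHMMs, Rimella and Whiteley (2022) introduced the Graph Filter and proved a dimension-free bound in local total variation. Cheng et al. (2026) treat localized ensemble Kalman filters. All of these dimension-free bounds assume weak coupling. Rimella and Whiteley report good performance on a chain factor graph outside their hypotheses, and ask whether those hypotheses can be loosened. For static problems with side information, El Alaoui and Montanari (2019) showed that local algorithms on amenable graphs need no weak coupling.

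Existing negative results do not say whether some better filter could dispense with weak coupling. The collapse of particle weights (Bickel et al., 2008) concerns one algorithm. NP-hardness of approximate inference (Dagum and Luby, 1993) is conditional and concerns worst-case networks and evidence. The reductions from noisy parity of Mossel and Roch (2006) and Han et al. (2024) are conditional and concern unknown models. Closest to our setting, Rebeschini and van Handel (2015b) showed that the filter of a local, rapidly mixing model can fail to forget its initial condition. The quantity that their proof shows to be remembered is a single sign, so it gives no lower bound on the size of a filter.

### 1.1 Setting and Contributions

We allow a filter to be any randomized procedure that carries $S$ bits from one time step to the next. It knows the model and has unlimited computing power within each step. We construct time-homogeneous FHMMs with uniformly positive transition probabilities and uniformly bounded local likelihood factors, in which the exact filter is nearly always right and every small filter is guessing.

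1. On factor graphs of bounded degree, $2^{\Theta(M)}$ bits are necessary and sufficient in the worst case (Theorem 1 and Proposition 1).
2. For binary chains on a tree, $2^{\Omega(\sqrt M)}$ bits can be necessary with arbitrarily weak observations, and also with arbitrarily fast mixing (Theorem 2).
3. On the chain factor graph, $2^{\Omega(M/\log M)}$ bits can be necessary (Theorem 3).

To our knowledge these are the first unconditional, algorithm-independent proofs of a curse of dimensionality for filtering in local models.

The proofs combine two existing methods. One is the theory of memory-bounded learning of Raz (2017), Garg et al. (2018) and Garg et al. (2021), which concerns a fixed secret and global observations. The other is the analysis of repeated noisy parity checks from fault-tolerant computation (Dennis et al., 2002; Kovalev and Pryadko, 2013; Gottesman, 2014). An FHMM has no fixed secret, no global observation and no dynamics that could correct errors. Our contribution is to show that conditioning on local data can supply all three.

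Section 2 defines the models and filters. Section 3 states the results, Section 4 describes the constructions, and Section 5 lists open questions. All proofs are in Appendix A.

## 2. Factorial hidden Markov models and filtering

The hidden state $X_t=(X_t^v)_{v\in V}$ takes values in $\mathbb X^V$, where $|V|=M$ and $|\mathbb X|=L$. The observations $Y_1,Y_2,\dots$ take values in a finite set. We write $\|\mu-\nu\|$ for total variation distance and $\|\mu-\nu\|_v$ for the distance between the marginals at $v$. Probabilities and expectations refer to data drawn from the model.

### 2.1 Factorial hidden Markov models

The transition probability and the emission density factorize as

$$p(x,z)=\prod_{v\in V}p^v(x^v,z^v),\qquad g(x,y)=\prod_{f\in F}g^f(x^{V_f},y).\tag{1}$$

Here $g$ is a density with respect to a fixed reference distribution. The factor graph joins $f$ to the elements of $V_f\subseteq V$. We assume

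$$\epsilon_-\le p^v\le\epsilon_+,\qquad \kappa\le g^f\le 1/\kappa,\tag{2}$$

with $\epsilon_-,\epsilon_+,\kappa\in(0,1)$. A family of FHMMs is *regular* if these three constants, $L$, and a bound on the degree of the factor graph are the same for all its members. This is the setting of Rimella and Whiteley (2022), without their requirement that $(\epsilon_-,\epsilon_+,\kappa)$ lie in a weak-coupling region. All our examples start from the uniform distribution, which is stationary for them.

### 2.2 Filtering with finite memory

The exact filter $\pi_t$ is the law of $X_t$ given $Y_{1:t}$. An *$S$-bit filter* is a recursion

$$W_t=\Phi_t(W_{t-1},Y_t,\omega)\in\{0,1\}^S,\qquad \hat\pi_t=\Psi_t(W_{t-1},Y_t,\omega).$$

The initial memory $W_0$ is fixed, the maps $\Phi_t,\Psi_t$ are arbitrary, and $\omega$ is a random seed of any size, independent of the model.

A bootstrap or block particle filter needs $M\lceil\log_2L\rceil$ bits per particle. The definition also covers sliding-window methods, and finite-precision versions of the Graph Filter, assumed density filters, tensor approximations and recurrent neural networks.

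Two elementary upper bounds will serve for comparison.

**Proposition 1.** *Assume (1) and (2).*

*(i) For each $\delta\in(0,1)$ there is a filter with $O(L^M(M+\log(1/\delta)))$ bits such that $\|\pi_t-\hat\pi_t\|\le\delta$ for all $t$ and all data. The implied constant depends only on $\epsilon_-$.*

*(ii) Suppose the model is stationary and that, given $X_t$, one component of $Y_t$ is independent of the others and has law $G(X_t^v,\cdot)$. Suppose $\|\mu G-\nu G\|\ge\gamma\|\mu-\nu\|$ for all $\mu,\nu$. Then the law $\hat\pi_t$ of $X_t$ given the last $\ell$ observations satisfies*

$$\mathbb E\|\pi_t-\hat\pi_t\|_v\le\gamma^{-1}\sqrt{2M\log L/\ell}.$$

Part (ii) is a small variation on the forecasting bound of Sharan et al. (2018). It shows that polynomial memory suffices for a chain that has an informative sensor of its own, when $Y_t$ has $O(M)$ bits. Our examples therefore observe the chains of interest only in combination.

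## 3. Lower bounds for approximate filtering

In all our models $\mathbb X$ is a set of binary strings. Let $Z_t^v$ be the first bit of $X_t^v$. The *score* of a filter at $(t,v)$ is the expected probability that it assigns to the true value of $Z_t^v$. Ignoring the data gives score $1/2$.

**Definition.** A model is *$(S,\delta)$-hard at $(t,v)$* if the exact filter has score at least $1-\delta$ and every $S$-bit filter has score at most $1/2+\delta$.

In that case every $S$-bit filter satisfies

$$\mathbb E\|\pi_t-\hat\pi_t\|_v\ge\tfrac12-2\delta.\tag{3}$$

### 3.1 Accumulating weak evidence

A *parity sample of $s\in\mathbb F_2^n$ with bias $\beta$* is a pair $(a,\,a\cdot s+e)$. Here $a$ is uniform on $\mathbb F_2^n$, and $e$ is an independent bit that equals zero with probability $(1+\beta)/2$. With unlimited memory, $O(n\beta^{-2})$ samples identify $s$. With limited memory, exponentially more are needed to learn even one bit of $s$.

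**Proposition 2.** *Let $n\ge20$, let $k$ be an integer with $2\le k\le\min\{1/\beta,2^{n/8}\}$, and let $T\le2^{n/8}\beta^{-2}$. Let $s$ be uniform on $\mathbb F_2^n$ and, given $s$, let $z_1,\dots,z_T$ be independent parity samples with bias $\beta$. Suppose $W_t=\Phi_t(W_{t-1},z_t)\in\{0,1\}^S$, with $W_0$ fixed. Then for every nonzero linear form $\sigma$ and every function $\psi$,*

$$\mathbb P\big(\psi(W_T)=\sigma(s)\big)\le\frac12+\frac5k+3\cdot2^{-3n/40}+11\,T\,2^{S-k}.$$

Garg et al. (2021) proved that recovering $s$ requires $\Omega(n^2/\beta)$ bits or $2^{\Omega(n)}$ samples, and our proof adapts their moment argument. We need the additional factor $\beta^{-2}$ in the horizon, because $\beta$ may be far smaller than $2^{-n}$. We obtain it by clipping likelihood ratios and controlling the clipped mass through a second moment.

### 3.2 Graphs of bounded degree and trees

**Theorem 1.** *For every $\delta>0$ there are $c>0$ and a regular family of FHMMs, with $M\to\infty$, having the following property. For more than half of the sites $v$, the model is $(2^{cM},\delta)$-hard at $(t,v)$ for every $t\ge2^M$. The factors emit conditionally independent outputs given $X_t$.*

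By Proposition 1(i), the exponent is optimal up to a constant. The failure is permanent, so (3) also bounds the long-run average error at these sites. An exponentially long initial period is unavoidable, since a filter can store the first $t$ observations in $O(Mt)$ bits.

In particular, a particle filter needs $2^{\Omega(M)}$ particles on these models, whatever its proposal and localization scheme. A filter whose update is computed by a Boolean circuit needs a circuit of size $2^{\Omega(M)}$.

The next theorem concerns the *comb model* of Section 4.1. It has binary chains, two parameters $\rho,q\in(0,1/2)$, and a factor graph that is a tree of maximum degree three. It satisfies (2) with $\epsilon_-=\rho$, $\epsilon_+=1-\rho$ and $\kappa=2q$.

**Theorem 2.** *Fix $\delta>0$, and fix either one of $\rho,q$ anywhere in $(0,1/2)$. For every sufficiently small value of the other, there are $c>0$ and an integer $C$ such that the following holds for all large $r$. The comb model with $r$ teeth of length $Cr$, so that $M=\Theta(r^2)$, is $(2^{c\sqrt M},\delta)$-hard at $(t,v)$ for every site $v$ on a tooth and every $t$ with*

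$$\tau<t\le2^{r/17}\tau,\qquad \tau=\big\lceil 2^{r/16}(1-2q)^{-2r}\big\rceil.$$

These pairs $(t,v)$ make up all but a vanishing fraction of the sites and times up to $2^{r/17}\tau$. Thus no filter of polynomial size is accurate uniformly in time. Letting $q$ approach $1/2$ makes $\kappa$ arbitrarily close to one, and letting $\rho$ approach $1/2$ does the same for $\epsilon_-/\epsilon_+$. A nontrivial sufficient condition in terms of (2) must therefore constrain the observations and the dynamics together.

### 3.3 The chain

The chain factor graph has $V=\{1,\dots,M\}$ and one factor for each pair $\{v,v+1\}$. A single Bayes update of a product prior on this graph can be computed exactly in linear time. Nevertheless, filtering on it can require almost the full exponential memory.

**Theorem 3.** *For every $\delta>0$ there are $c>0$ and a regular family of FHMMs on the chain factor graph, with $M\to\infty$, that are $(2^{cM/\log M},\delta)$-hard at $(t,v)$ for every site $v$ and every $t\ge2^M$. All the chains have the same transition matrix, and $X_{t+2}$ is independent of $X_t$.*

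In this model every factor has the same sensors, and some readings are missing. The pattern of missing readings is observed, is independent of the hidden state, and is i.i.d. in time. It is dependent across sites, which (1) permits. Theorems 1 and 2 use no such dependence.

## 4. Constructions

All sums of binary vectors are modulo two, and $|z|$ is the number of nonzero coordinates of $z$.

We use expander codes (Sipser and Spielman, 1996). There are constants $\Delta\ge2$ and $\alpha\in(0,1)$ and, for infinitely many $N$, a binary matrix $H$ with $N$ columns and at most $N$ rows, such that:

- each row and column has at most $\Delta$ ones;
- $r=\dim\ker H\ge N/2$;
- $|Hz|\ge|z|$ whenever $|z|\le\alpha N$.

Indeed, take a $(\Delta/2,\Delta)$-biregular bipartite graph in which small sets of columns expand by three quarters of their degree, and count unique neighbours. Deleting the coordinates that vanish on all of $\ker H$, and then any zero rows, preserves the three properties. We assume this has been done. The minimum distance of $\ker H$ exceeds $\alpha N$.

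### 4.1 A model built from a code

Let $H$ be a binary matrix with $N$ columns and independent rows. Suppose its kernel has dimension $r$ and no identically zero coordinate. Order the coordinates so that the first $r$, called *ports*, determine a codeword. Let $\mathbb X=\mathbb F_2^w$ and let $H$ act on $\mathbb X^N$. For $s\in\mathbb X^r$, write $c(s)$ for the element of the kernel with port values $s$.

The model has two kinds of chains and two kinds of factors. All random choices are independent.

- **Storage chains** $X^1,\dots,X^N$. Each stays where it is with probability $1-\rho$, and otherwise moves to a uniformly chosen different value.
- **Mask chains.** There are $r-1$ of these, each uniform on $\mathbb X$ and independent over time. Their first bits are $U^1,\dots,U^{r-1}$. Set $U^0=U^r=0$.
- **Check factors.** Row $f$ emits $(HX_t)^f$ with probability $1-q$, and otherwise a uniformly chosen different value.
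- **Probe factors.** Port $i$ emits a uniform vector $a_t^i\in\mathbb F_2^w$, together with the bit $a_t^i\cdot X_t^i+U_t^{i-1}+U_t^i$ flipped with probability $q$.

Thus $M=N+r-1$. Theorem 1 uses an expander code with redundant rows removed. The *comb model* has $w=1$, and its code is a product of $r$ repetition codes of length $d$. Each repetition code is a *tooth*, with checks on neighbouring pairs and a port at one end.

The checks allow an observer to follow the storage chains for an exponentially long time, up to one unknown codeword. The masks cancel only when all the probe bits are added. Each time step therefore offers just one parity sample of the port values, with

$$n=wr,\qquad\beta=(1-2q)^r.$$

### 4.2 A model on the chain

Take an expander code of length $N$ and dimension $r$. Divide the chain into $N$ blocks of length $\ell=\Theta(\log N)$, one for each coordinate of the code, so that $M=N\ell$. The first site of a block is its *root*. The roots of $r$ blocks that determine a codeword are the *ports*. We extend codewords to the chain by making them constant on blocks.

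**Hidden chains.** There are $\Delta+1$ independent layers: a storage layer $Z$, a probe mask layer $U$, and check mask layers $B^1,\dots,B^{\Delta-1}$. In each layer, say $B$, site $v$ holds a pair of bits $(B_t^v,\tilde B_t^v)$. The bit $B_t^v$ is fresh and uniform, and $\tilde B_t^v$ equals $B_{t-1}^v$ flipped with probability $q$. This is a positive version of the signal of Rebeschini and van Handel (2015b). We have $L=4^{\Delta+1}$ and $p^v\ge(q/2)^{\Delta+1}$, and the two-step transition law is uniform.

**Sensors.** Factor $\{v,v+1\}$ has one sensor for each linear form in the bits at its two sites. When a sensor reports, it gives the value of its form flipped with probability $q$. Forms involving one site are assigned to either adjacent factor. We call $B_t^v+\tilde B_t^v$ a *link* and $B_t^v+B_t^{v+1}$ a *comparison*.

**Reporting pattern.** Put $n=r$ and $\beta=(1-2q)^M$. Independently at each time, the step is a *blackout* with probability $\beta^22^{-r/10}$. Otherwise it is a *check step* with probability $M^{-2}$, and an *ordinary step* with the remaining probability.

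- At a blackout, nothing is reported.
- At an ordinary step, the reports are all links of $Z,B^1,\dots,B^{\Delta-1}$, the comparisons of $Z$ inside blocks, all comparisons of each $B^j$, and the *probes*
$$a_t^vZ_t^v+U_t^{v-1}+U_t^v,\qquad 1\le v\le M.$$
The terms $U^0$ and $U^M$ are omitted. The $a_t^v$ are independent fair bits at the ports and zero elsewhere. They are observed, since they specify which sensors report.
- A check step is like an ordinary step, except that the links of all the $B^j$ are withheld and a uniformly chosen row of $H$ is measured. If the blocks in that row have roots $v_1,\dots,v_h$, the extra reports are
$$Z_t^{v_j}+\tilde B_t^{j-1,v_j}+\tilde B_t^{j,v_j},\qquad 1\le j\le h,\tag{4}$$
with the terms in layers $0$ and $h$ omitted.

As reference distribution, take the law of the pattern with fair bits as readings. Each likelihood factor is then a product of boundedly many terms equal to $2q$ or $2(1-q)$, so the family is regular.

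Each layer $B^j$ carries one hidden bit along the whole chain, and withholding its links renews that bit. This lets (4) measure a long-range parity without revealing its summands. Masking a sum in this way is a standard device in cryptography (Chaum, 1988).

## 5. Conclusion

Locality, independent dynamics, rapid mixing and bounded likelihood factors do not together make filtering compressible. Outside the weak-coupling regime, exponential memory can be necessary for every recursive algorithm. General guarantees there must use further structure, such as the direct observations of Proposition 1(ii).

Three questions remain. We do not know whether the logarithm in Theorem 3 can be removed. We also do not know whether a superpolynomial bound holds on the chain when the outputs of the factors are conditionally independent. Finally, our bounds concern memory. They do not bound the running time of an offline method with random access to the entire record.

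## Appendix A. Proofs

### A.1 Proof of Proposition 1

(i) Store the predictive distribution, with the logarithms of its entries rounded to within $\zeta=\delta\epsilon_-^M/2$. The entries lie in $[\epsilon_-^M,1]$, so this uses the stated number of bits. In the Hilbert projective metric, rounding costs at most $2\zeta$ and the Bayes update is an isometry. Prediction contracts by a factor at most $1-\epsilon_-^M$, by Birkhoff's theorem (Seneta, 2006, Chapter 3). The accumulated distance is at most $\delta$, and it dominates total variation.

(ii) We may assume $t>\ell$. The conditional entropies $h_j$ of $Y_j$ given $Y_{1:j-1}$ are non-increasing. Hence

$$\ell\,I(Y_t;Y_{1:t-\ell}\mid Y_{t-\ell+1:t-1})=\ell(h_\ell-h_t)\le\sum_{j=1}^\ell(h_j-h_{j+t})=I(Y_{1:t};Y_{t+1:t+\ell})\le M\log L.$$

Let $\mu$ and $\nu$ be the laws of $X_t^v$ given all the data and given the last $\ell$ observations, in both cases omitting the distinguished component of $Y_t$. The chain rule and Pinsker's inequality give $\gamma\,\mathbb E\|\mu-\nu\|\le\sqrt{M\log L/(2\ell)}$. Updating both laws with the omitted component at most doubles their expected distance. ∎

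### A.2 Proof of Proposition 2

For a function $\varphi$ on $\mathbb F_2^n$, let $\langle\varphi\rangle$ be its average and let $\|\varphi\|_2^2=\langle\varphi^2\rangle$. For $z=(a,b)$ put $\chi_z(s)=(-1)^{b+a\cdot s}$. Under a reference measure $\mathbb P_0$, let the samples be independent and uniform. The likelihood ratio $\Lambda_t(s)$ of $W_t$ given $s$, relative to $\mathbb P_0$, satisfies

$$\Lambda_0=1,\qquad\Lambda_{t+1}=\mathbb E_0\big[\Lambda_t(1+\beta\chi_{z_{t+1}})\mid W_{t+1}\big].$$

Put $A=2^{n/5}$ and define a truncated version by $G_0=1$ and

$$\bar G_t=\min(G_t,A)\,\mathbf 1\{\|G_t\|_2\le2\},\qquad G_{t+1}=\mathbb E_0\big[\bar G_t(1+\beta\chi_{z_{t+1}})\mid W_{t+1}\big].$$

The function $G_t$ is determined by $W_t$. By induction, $0\le G_t\le\Lambda_t$ and $G_t\le2A$.

**Step 1: a moment bound.** We claim that for every deterministic $\varphi$ with $0\le\varphi\le2A$ and every $t\le T$,

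$$J_t:=\mathbb E_0\langle G_t\varphi\rangle^k\le e\,(1+\langle\varphi\rangle^k).\tag{5}$$

Let $m=\langle\bar G_t\varphi\rangle$ and $u=\langle\bar G_t\varphi\chi_{z_{t+1}}\rangle$. Jensen's inequality gives $J_{t+1}\le\mathbb E_0(m+\beta u)^k$. Given $W_t$, the variable $u$ is symmetric and $|u|\le m$. By Parseval's identity,

$$\mathbb E_0[u^2\mid W_t]=2^{-n}\|\bar G_t\varphi\|_2^2\le16A^22^{-n}.$$

For $|kx|\le1$ we have $\frac12[(1+x)^k+(1-x)^k]\le\cosh(kx)\le1+k^2x^2$. Since $k\beta\le1$, it follows that

$$J_{t+1}\le\mathbb E_0m^k+\gamma\,\mathbb E_0m^{k-2}\le J_t+\gamma(1+J_t),\qquad\gamma=16k^2\beta^2A^22^{-n}.$$

Now $\gamma T\le16\cdot2^{-9n/40}\le1$, which proves (5).

**Step 2: the lost mass.** Since $\mathbb E_0\langle G_{t+1}\rangle=\mathbb E_0\langle\bar G_t\rangle$,

$$\mathbb E_0\langle\Lambda_T-G_T\rangle\le\sum_{t<T}\mathbb E_0\big[\langle G_t\rangle;\ \|G_t\|_2>2\big]+\sum_{t<T}\mathbb E_0\langle(G_t-A)_+\rangle.\tag{6}$$

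Fix $t$ and a memory value $x$ on which $G_t$ equals a function $\varphi$ with $\|\varphi\|_2>2$. Applying (5) to this $\varphi$ gives

$$\mathbb P_0(W_t=x)\,\|\varphi\|_2^{2k}\le2e\,\|\varphi\|_2^k.$$

Hence $\mathbb P_0(W_t=x)\langle\varphi\rangle\le4e\,2^{-k}$. The first sum in (6) is therefore at most $11\,T\,2^{S-k}$.

For the second sum, note that $\bar G_t^2\le G_t^2-2A(G_t-A)_+$ pointwise. Also, by Jensen's inequality,

$$\mathbb E_0\|G_{t+1}\|_2^2\le(1+\beta^2)\,\mathbb E_0\|\bar G_t\|_2^2\le\mathbb E_0\|\bar G_t\|_2^2+4\beta^2.$$

Telescoping bounds the second sum by $(1+4T\beta^2)/(2A)\le3\cdot2^{-3n/40}$.

**Step 3: guessing.** Put $\varphi_j=2\cdot\mathbf 1\{\sigma=j\}$ for $j=0,1$. The success probability is $\frac12\mathbb E_0\langle\Lambda_T\varphi_{\psi(W_T)}\rangle$. This is at most the lost mass (6) plus

$$\tfrac12\,\mathbb E_0\max_j\langle G_T\varphi_j\rangle\le\tfrac12(4e)^{1/k}\le\tfrac12+\tfrac5k,$$

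where the first inequality uses (5). ∎

### A.3 Tracking up to a codeword

This subsection is a version of the cluster argument of Dennis et al. (2002), Kovalev and Pryadko (2013) and Gottesman (2014). We include the control of residual errors that we need.

Let $H$ have $N$ columns and independent rows, and let its kernel have minimum distance at least $d$. Let $\tau\ge d$. Suppose $X_0\in\mathbb X^N$ is arbitrary and

$$X_t^v=X_{t-1}^v+\xi(t,v)\quad(1\le t\le\tau),\qquad Y_t^f=(HX_t)^f+\xi(t,f)\quad(0\le t\le\tau).$$

Call the pairs $(t,v)$ and $(t,f)$ *locations*. The noise variables $\xi(e)$ are independent over locations $e$. They are nonzero with probability $p_e<1/2$, which equals $\rho$ for the first type of location and $q$ for the second.

For an assignment $z$ of values in $\mathbb X$ to the locations, consider the *constraints*

$$z(t,f)+z(t-1,f)+\sum_{v:\,H_{fv}=1}z(t,v)=0,\qquad1\le t\le\tau.\tag{7}$$

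Two locations are adjacent if they occur in a common constraint. A *cluster* is a nonempty connected set of locations that is the support of a solution of (7). Put $\theta_e=2\sqrt{p_e(1-p_e)}$ and $\theta(C)=\prod_{e\in C}\theta_e$.

**Lemma 1.** *Suppose that for some $\lambda>0$ and $\eta\in(0,1)$, every location $e$ satisfies*

$$\sum_{\text{clusters }C\ni e}\exp(2\lambda|C|)\,\theta(C)\le\lambda\eta/4.\tag{8}$$

*Then there are an estimate $\hat X_{0:\tau}$ computed from $Y_{0:\tau}$, a failure event, and a set $\mathcal B$ of time-site pairs, with the following properties. The failure event and $\mathcal B$ are determined by the noise.*

*(i) Failure has probability at most $\lambda N(\tau+1)e^{-2\lambda d}$. Without failure, there is a codeword $c$ such that $X_t^v=\hat X_t^v+c^v$ for all $(t,v)\notin\mathcal B$.*

*(ii) Each pair $(t,v)$ belongs to $\mathcal B$ with probability at most $\eta/2$.*

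*(iii) If the pairs in a fixed set $\mathcal S$ all have the same time or all have the same site, then $\mathbb P(|\mathcal B\cap\mathcal S|\ge\eta|\mathcal S|)\le e^{-\lambda\eta|\mathcal S|/2}$.*

*Proof.* For a path $x$, define $\partial x(t,v)=x_t^v+x_{t-1}^v$ and $\partial x(t,f)=(Hx_t)^f$. Since $H$ is onto, the image of $\partial$ is the solution set of (7). Its kernel consists of the constant codeword paths.

Give location $e$ the weight $\log((1-p_e)/p_e)$. For $z=\xi$, the left side of (7) is the observed quantity $Y_t^f+Y_{t-1}^f$. Among assignments that give these same values, choose $\hat\xi$ with support of least weight, breaking ties by a fixed rule. Choose $\hat X$ with increments $\hat\xi(t,v)$ and with $(H\hat X_0)^f=Y_0^f+\hat\xi(0,f)$. Then

$$z:=\xi+\hat\xi=\partial(X+\hat X)$$

is determined by the noise. The restriction of $z$ to a connected component of its support again solves (7), so each component is a cluster.

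Call a cluster *active* if at least half of its weight lies on locations where $\xi\ne0$. Every component is active, because otherwise replacing $\hat\xi$ by $\xi$ on it would reduce the weight. The exponential Markov inequality shows that $C$ is active with probability at most $\theta(C)$. Disjoint clusters are active independently.

Say that $C$ *covers* $(t,v)$ if it contains a location $(t,f)$ for some $f$ and a location $(t',v)$ for some $t'$. Connectedness then gives $|C|\ge|t-t'|+1$. Summing (8) over $t'$ yields

$$\sum_{C\text{ covering }(t,v)}e^{\lambda|C|}\theta(C)\le\frac{\lambda\eta}4\cdot2\sum_{j\ge1}e^{-\lambda j}\le\frac\eta2.\tag{9}$$

Let $\mathcal B$ be the set of pairs covered by components. Then (ii) follows from (9).

For (iii), let $j(C)\le|C|$ be the number of pairs in $\mathcal S$ covered by $C$. Expand the product of $1+(e^{\lambda j(C)}-1)$ over components. Each term corresponds to a family of disjoint active clusters, so

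$$\mathbb E\,e^{\lambda|\mathcal B\cap\mathcal S|}\le\prod_C\big(1+(e^{\lambda j(C)}-1)\theta(C)\big)\le\exp\Big(\lambda\sum_Cj(C)e^{\lambda|C|}\theta(C)\Big)\le e^{\lambda\eta|\mathcal S|/2}.$$

Markov's inequality gives (iii).

Declare failure if some component has at least $d$ locations. There are at most $2N(\tau+1)$ locations, so (8) gives the probability bound in (i).

Suppose there is no failure, and let $C$ be a component. Choose a path $D^C$ with $\partial D^C=z\mathbf 1_C$. Since $|C|<\tau$, there is a time $t$ at which $C$ has no location $(t,f)$. At that time $D^C$ is a codeword, and after subtracting it we may assume that $D^C$ vanishes there. Every $D_t^C$ is then supported on the sites $v$ for which $C$ contains some $(t',v)$, and there are fewer than $d$ of these. It follows that $D_t^C=0$ whenever $C$ has no location $(t,f)$.

Thus $D^C$ vanishes off $\mathcal B$. Finally, $X+\hat X+\sum_CD^C$ lies in the kernel of $\partial$, which proves (i). ∎

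**Lemma 2.** *(a) If the rows and columns of $H$ have at most $\Delta$ ones, the sum in (8) is $O(\sqrt{\max(\rho,q)})$ as $\max(\rho,q)\to0$. The constants depend only on $\Delta$ and $\lambda$.*

*(b) For the comb code, fix one of $\rho,q$ in $(0,1/2)$. There is $\lambda>0$ such that, for every $\eta$, condition (8) holds when the other parameter is small enough and $d$ is large enough.*

*Proof.* (a) The adjacency graph has degree at most $D=(\Delta+1)^2$. A location lies in at most $(eD)^j$ connected sets of size $j$, so the sum is bounded by a geometric series.

(b) Call the locations with the fixed parameter type 1 and the others type 2, with values $\theta_1$ and $\theta_2$. Each constraint has two locations of each type, and each location lies in one or two constraints. Let a cluster $C$ have $n_i$ locations of type $i$.

A constraint cannot contain exactly one location of $C$. So a constraint that meets $C$ contains either a type 2 location of $C$ or two type 1 locations of $C$. Hence $C$ has at most $4n_2$ outside neighbours of type 1, and at most $4|C|$ of type 2. Moreover, if $n_2=0$ then $C$ crosses a whole tooth or the whole time interval, so $n_1\ge d$.

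Open the locations of the two types independently with probabilities $x$ and $y$. The events that the open component of a given location equals $C$ are disjoint. Therefore

$$\sum_{C\ni e}A_1^{n_1}A_2^{n_2}\le1,\qquad A_1=x(1-y)^4,\quad A_2=y(1-y)^4(1-x)^4.$$

Since $\theta_1<1$, we can choose $x,y\in(0,1)$ with $A_1>\theta_1$. Define $\lambda$ by $e^{3\lambda}\theta_1=A_1$. For small $\theta_2$, the sum in (8) is then at most $\max\{e^{-\lambda d},\,e^{2\lambda}\theta_2/A_2\}$. ∎

### A.4 What can be learned from the probes

Let $h_2$ be the binary entropy function.

**Lemma 3.** *Fix $w$ and $\eta\le1/400$ with*

$$h_2(10\eta)+10\eta w\le1/40.\tag{10}$$

*Let $m\ge2^{r/16}\beta^{-2}$ and $s,s_1,\dots,s_m\in(\mathbb F_2^w)^r$. Suppose that for each $i$ we have $s_t^i\ne s^i$ for at most $\eta m$ indices $t$. From independent parity samples $(a_t,b_t)$ of $s_t$ with bias $\beta$, one can recover $s$ with probability $1-o(1)$ as $r\to\infty$, uniformly over such sequences.*

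*Proof.* Let $\nu$ be the empirical distribution of the $s_t$. The statistic

$$\hat\nu(x)=(\beta m)^{-1}\sum_t(-1)^{b_t+a_t\cdot x}$$

has mean $\nu(x)$. Put $\zeta=2^{-r/40}/100$, so that $m\beta^2\zeta^2\ge10^{-4}\,2^{r/80}$. By Hoeffding's inequality and a union bound, $\max_x|\hat\nu(x)-\nu(x)|\le\zeta$ with probability $1-o(1)$. Assume this holds.

On the set $\mathcal H=\{\hat\nu\ge2\zeta\}$ we have $\hat\nu/2\le\nu\le3\hat\nu/2$. The Hamming ball of radius $10\eta r$ about $s$ has $\nu$-mass at least $0.9$, and by (10) it has at most $2^{r/40}$ points. Hence $\nu(\mathcal H)\ge0.87$ and $\hat\nu(\mathcal H)\ge0.58$.

For each $i$, the points of $\mathcal H$ with $x^i\ne s^i$ have total $\hat\nu$-weight at most $2\eta$. A weighted majority vote over $\mathcal H$ therefore returns $s^i$. ∎

The next lemma applies to both constructions. The *storage values* are the $X_u^v$ of Section 4.1 or the $Z_u^v$ of Section 4.2. *Non-probe data* means all the data except the vectors $a_u$ and the probe bits. Put

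$$T_*=2^{n/8}\beta^{-2},\qquad k=\big\lfloor\min\{1/\beta,2^{n/8}\}\big\rfloor.$$

**Lemma 4.** *Suppose $\log T_*=O(M)$ and $k/M\to\infty$. Fix $t$, and let $t_0\in\{1,\dots,t\}$ be a random time, independent of the probes' vectors, masks and errors. Suppose that, given $t_0$, the joint law of*

- *the storage values at times $t_0,\dots,t$,*
- *all data before $t_0$, and*
- *the non-probe data up to time $t$*

*is unchanged when any fixed codeword is added to those storage values. Then at every storage site, every filter with at most $k/2$ bits has score at time $t$ at most*

$$\tfrac12+\mathbb P(t-t_0+1>T_*)+o(1),$$

*uniformly in $t$.*

*Proof.* By the invariance, we may generate the model in three stages. First draw $t_0$ and the listed variables. Then add $c(s)$ to the storage values, for an independent uniform $s$. Finally generate the probes from time $t_0$ onward.

At each time with probes, the masks make all but the last probe bit uniform, and independent of the storage values, the vectors $a_u$ and the errors. Condition on these bits, on the first stage, and on the filter's seed. What remains of the observation at time $u$ is $a_u$ and the sum of the probe bits. After subtracting the known contribution of the first-stage storage values, this is a parity sample of $s$ with bias $\beta$.

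Under this conditioning the filter is a deterministic recursion on independent parity samples. Its output is a function of its memory and the last sample, so of at most $k/2+n+1$ bits. The target bit is a known constant plus a nonzero linear form in $s$. The score is at most the success probability of the best guess, and Proposition 2 applies whenever $t-t_0+1\le T_*$. ∎

We also use the following fact. If some function of $Y_{1:t}$ equals $Z_t^v$ with probability at least $1-\zeta$, then the exact filter has score at least $1-2\zeta$. Indeed, if $P_0,P_1$ are the posterior probabilities of the two values, the score is

$$\mathbb E(P_0^2+P_1^2)\ge\big(\mathbb E\max(P_0,P_1)\big)^2\ge1-2\zeta.\tag{11}$$

### A.5 Proofs of Theorems 1 and 2

**The exact filter.** In the model of Section 4.1, put $\tau=\lceil2^{r/16}\beta^{-2}\rceil$. Suppose (8) and (10) hold for fixed $w$, $\lambda$ and $\eta\le\min(\delta/2,1/400)$. Suppose also that

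$$\tau\ge d,\qquad N\tau e^{-2\lambda d}\to0.\tag{12}$$

For $t>\tau$, apply Lemma 1 to the check outputs at times $t-\tau,\dots,t$. With probability $1-o(1)$ there is no failure, and every port lies in $\mathcal B$ at a fraction at most $\eta$ of these times.

Condition on the storage paths and check outputs. At each time $u$, add together the probe bits and $\sum_ia_u^i\cdot\hat X_u^i$. This gives independent parity samples of the port values of $X_u+\hat X_u$. By Lemma 3, we recover the port values of $c$, and hence $c$, with probability $1-o(1)$.

Consequently $\hat X_t^v+c^v$ can be computed and equals $X_t^v$ with probability at least $1-\eta/2-o(1)$. By (11), for large $M$ the exact filter has score at least $1-\delta$ at every storage site and every $t>\tau$.

**Proof of Theorem 2.** Fix $\eta$ as above with $w=1$. Lemma 2(b) gives $\lambda$, and gives (8) for every sufficiently small value of the free parameter. Once that value is fixed, $\tau=2^{\Theta(r)}$. So (12) holds with $d=Cr$ for a large enough constant $C$.

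Apply Lemma 4 with $t_0=1$. The invariance holds because the initial law is uniform, the transitions commute with translations, and codewords do not affect the checks. Here $k=2^{\Theta(r)}$, and $T_*\ge2^{r/17}\tau$ for large $r$. ∎

**Proof of Theorem 1.** Use an expander code, with $d=\lceil\alpha N\rceil$, and take

$$\rho=q,\qquad w=\lceil32\log_2(1/q)\rceil,\qquad\lambda=1/\alpha,\qquad\eta=q^{1/4}.$$

For a sufficiently small constant $q$, Lemma 2(a) gives (8). Condition (10) and the bound on $\eta$ also hold, since $\eta w\to0$ as $q\to0$. For large $N$ we have $d\le\tau<2^N\le2^M$ and $e^{-2\lambda d}\le e^{-2N}$, so (12) holds. This proves the claim about the exact filter.

For the lower bound, realize each storage transition as follows. With probability $qL/(L-1)$ the chain is *refreshed* to a uniform value, and otherwise it stays where it is. Let $t_0$ be the last time up to $t$ at which all $N$ storage chains are refreshed, or $1$ if there is no such time.

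Given the refresh indicators, the storage state at $t_0$ and all later refreshed values are uniform and independent of the earlier data. The invariance in Lemma 4 follows. Since $n=wr\ge16N\log_2(1/q)$, we have $T_*\ge q^{-2N}$. Therefore

$$\mathbb P(t-t_0+1>T_*)\le(1-q^N)^{T_*-1}\to0$$

uniformly in $t$. Finally $k=2^{\Omega(M)}$, and the storage sites are more than half of all sites. ∎

### A.6 Proof of Theorem 3

Put $\alpha'=\alpha/(4\Delta+4)$. Fix $\eta\le\min\{\delta/2,\,1/(30\Delta)\}$ such that $2\eta$ satisfies the hypotheses of Lemma 3 with $w=1$. Take $\ell=\lceil20\eta^{-1}\log N\rceil$, so that $r=\Theta(M/\log M)$.

Choose a constant $q\le\eta$ small enough for two requirements. First,

$$\beta^{-2}=(1-2q)^{-2M}\le e^{\eta\alpha'M/8}.\tag{13}$$

Second, (8) holds with $\lambda=1$ for repetition codes with noise rates $2q(1-q)$ and $q$. Lemma 2(a) permits this.

**Step 1: small filters.** Let $t_0$ be the last blackout up to time $t$, or $1$ if there is none. Condition on the step types and the measured rows, and fix a codeword $c$.

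Add $c$ to $Z_u$ for $u\ge t_0$ and to $\tilde Z_u$ for $u>t_0$. If there is no blackout, add it to the whole storage layer from the start. This preserves the law of the layer and all its reported links and comparisons.

Now consider a check step $u\ge t_0$, with roots $v_1,\dots,v_h$, and let $u'$ be the preceding step that is not ordinary. For each $j<h$, add the bit $c^{v_1}+\dots+c^{v_j}$ at every site to

$$B^j_{u'},\dots,B^j_{u-1}\qquad\text{and}\qquad\tilde B^j_{u'+1},\dots,\tilde B^j_u.$$

If there is no such $u'$, make this change from the start. The change preserves the law of the layer and its comparisons. It also preserves the reported links, because none is reported at $u'$ or $u$. It does not affect (4) at any other check step. Since $c^{v_1}+\dots+c^{v_h}=0$, it exactly cancels the effect of $c$ on (4) at time $u$.

This proves the invariance in Lemma 4. The blackout probability multiplied by $T_*$ is $2^{r/40}\to\infty$, and $k=\lfloor2^{r/8}\rfloor$ for large $M$. Hence, for a small enough $c>0$, every filter with $2^{cM/\log M}$ bits has score at most $1/2+o(1)$, uniformly in $(t,v)$.

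It remains to construct an accurate estimate of $Z_t^v$ from $Y_{1:t}$.

**Step 2: rounds.** A *slot* consists of $M+2$ steps, and a *round* consists of $K=M^8$ slots. Take a window ending at $t$, made of the least number of rounds that contains at least $2^{r/16}\beta^{-2}$ slots. Include the step preceding each round in that round's time range, so that consecutive rounds share an endpoint.

By (13), the window is shorter than $2^M$ for large $M$. It contains a blackout with probability $O(M2^{r/16-r/10})=o(1)$. Condition on there being none.

Lemma 1 applies to any layer $B$ on any interval of sites and times where its links and comparisons are reported. To see this, add to $B_u^v$ the sum of the link readings at $v$ since the start of the interval. The resulting process has independent increments, equal to one with probability $2q(1-q)$. The comparisons give noisy repetition-code checks of it. We therefore obtain an estimate of $B$ that is correct off $\mathcal B$, up to one unknown bit, unless failure occurs.

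Apply this to the storage layer in each block and each round. Call the block *good* in that round if:

- there is no failure;
- its root lies in $\mathcal B$ at fewer than $\eta K$ slot ends; and
- at each endpoint of the round, fewer than $\eta\ell$ of its sites lie in $\mathcal B$.

By Lemma 1, for large $M$ a block is bad with probability at most

$$M^{11}e^{-2\ell}+e^{-\eta K/2}+2e^{-\eta\ell/2}\le e^{-\eta\ell/4}\le M^{-2}.$$

Within a round, the blocks are bad independently. So a round has at least $\alpha'N$ bad blocks with probability at most $2^Ne^{-\eta\alpha'M/4}$. By (13) and $N=o(M)$, with probability $1-o(1)$ this happens in no round.

Call a round *clean* if it has no bad block. Each round is clean with probability at least $1-1/M$. So with probability $1-o(1)$, the first round, the last round and all but a fraction $\eta$ of the rounds are clean.

**Step 3: estimating the long-range checks.** For a good block $i$, let its *offset* $o^i$ be the unknown bit by which the estimate differs from the truth off $\mathcal B$. For a bad block set $o^i=0$. We show how to estimate $Ho$ in each round.

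A slot is *useful* for a row if its last step measures that row and its other steps are ordinary. This has probability $\varpi\ge1/(2M^3)$. In a useful slot, apply Lemma 1 to each layer $B^j$ along the whole chain, over the $M+1$ ordinary steps. Form a *vote* by adding the readings (4), the estimated storage bits at the roots, and the estimates of the corresponding mask bits at the preceding time. The unknown bit of each mask layer occurs twice and cancels.

Suppose all blocks of the row are good. The vote equals the corresponding entry of $Ho$ unless one of the following occurs, in which case we call the slot *unsafe*.

- A root lies in $\mathcal B$ at the slot end. This affects at most $\Delta\eta K$ slots.
- A mask estimate fails, or a mask bit that is used lies in its set $\mathcal B$. This has probability at most $\Delta\eta+o(1)$.
- A reading (4), or a copy $\tilde B$ used in it, is flipped. This has probability at most $3\Delta q$.

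Condition on the noise in the storage layer and in its links and comparisons. Assign $+1$ to a useful safe slot, $-1$ to a useful unsafe slot, and $0$ to any other slot. These variables are independent. Since $2\Delta\eta+3\Delta q\le1/6$, their sum has mean at least $\varpi K/2$.

By Hoeffding's inequality, the majority vote fails with probability at most $e^{-\varpi^2K/8}\le e^{-M^2/32}$. So with probability $1-o(1)$, the majority is correct in every round for every row whose blocks are good. If round $j$ has $e_j$ bad blocks, its vector $\hat\sigma_j$ of majorities then satisfies

$$|\hat\sigma_j+Ho_j|\le\Delta e_j.\tag{14}$$

Safety depends only on the noise. Hence (14) holds however the block estimates have been complemented before voting.

**Step 4: joining the rounds.** We use error reduction for expander codes, as in Spielman (1996), and work on the events of Steps 2 and 3.

In the first round, choose any $z$ with $Hz=\hat\sigma_1$ and complement the estimates of the blocks in the support of $z$. That round is clean, so the corrected offset vector $o_1'=o_1+z$ is a codeword, which we call $c$.

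In round $j>1$, first complement each block estimate if necessary, so that at the shared endpoint it agrees with the previous corrected estimate on a majority of sites. Let $o_j$ be the resulting offset vector. If a block is good in both rounds, its offset is carried over, because $2\eta<1/2$. Thus

$$|o_j+o_{j-1}'|\le e_{j-1}+e_j.$$

Next choose $z$ with $|z|\le\alpha N/2$ to minimize $|Hz+\hat\sigma_j|$. Complement the blocks in its support, and set $o_j'=o_j+z$.

We claim that $|o_j'+c|\le2\Delta e_j$ for every $j$. This holds for $j=1$. If it holds for $j-1$, then

$$|o_j+c|\le(2\Delta+2)\alpha'N=\alpha N/2,$$

so $o_j+c$ is a candidate in the minimization. By (14), $|H(o_j'+c)|\le2\Delta e_j$. Also $|o_j'+c|\le\alpha N$, so the expansion property proves the claim. In particular, the corrected offset vector equals $c$ in every clean round.

**Step 5: finding the codeword.** At each port, the corrected estimate plus $c$ is wrong at no more than a fraction $2\eta$ of the slot ends in the window. The estimates use only non-probe data. As in Section A.5, the probes at the slot ends therefore give conditionally independent parity samples, and Lemma 3 recovers $c$ with probability $1-o(1)$.

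The last round is clean, so by Lemma 1(ii) we obtain $Z_t^v$ with probability at least $1-\eta/2-o(1)$. By (11), the exact filter has score at least $1-\delta$ for large $M$. ∎
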